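\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Y}{\mathcal{Y}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}

\begin{document}
\begin{frontmatter}
\title{Exact Capacity of a Linear Corrector for Many Errors: Sharp $k$-Element Stochastic Separation Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear corrector of an Artificial Intelligence (AI) system has to separate $k$ recorded errors from $M$ recorded correct responses. For non-degenerate product distributions in $[-1,1]^n$ we determine the largest possible $M$ up to a factor $1+o(1)$. If the errors are independent draws from the data distribution and $\sqrt n\ll k\ll n$, it is $\sqrt{2\pi/k}\,(n/e)^{3/2}e^{n/(2k)}$, whatever the marginals. The earlier $k$-element separation theorem is vacuous in this range. For smaller $k$ we give a corresponding random formula. If the errors form a positively correlated cluster, both $k$ and $M$ can be exponentially large. We find the critical curve in the $(k,M)$-plane for this case too. On it, the two classes divide the $n$ dimensions between them in explicit proportions.
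\end{abstract}
\end{frontmatter}

\section{Introduction}

Errors of a deployed AI system can be intercepted, without retraining, by threshold elements that fire on the recorded errors and stay silent on the other records. The size of such an add-on depends on how many errors one element can take. Tyukin, Gorban, Green and Prokhorov \cite{TGGP} gave a sufficient condition for product distributions, the $k$-element separation theorem. Here we replace it by conditions that are asymptotically necessary and sufficient.

Most related work concerns separating one point at a time. The stochastic separation theorems of \cite{GT} were given optimal exponents for Fisher's discriminant in \cite{GGT}, and extended to general one-shot hyperplanes in \cite{GGMT}. Dyer, F\"uredi and McDiarmid \cite{DFM} found the exponential rate at which a random convex hull fills the cube; see \cite{GG} for other product measures. Hayakawa, Lyons and Oberhauser \cite{HLO} proved that the median number of samples needed to capture a point of half-space depth $q$ lies between $1/(2q)$ and $(3n+1)/q$. For convex bodies, Pafis \cite{Pafis} expressed this number through the Cram\'er transform, up to a factor of order $n^{3/2}$.

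For many points, sharp answers are known for Gaussian data \cite{Gardner,DT,BV}. They extend to non-Gaussian features when the sample size is proportional to $n$ \cite{MRSS}. For Gaussian classes with a common covariance, constants like ours can be extracted from Gordon's inequality \cite{Gordon}, and we claim no novelty there. Correctors, however, operate with $M\gg n$. Separation is then decided by large deviations, and the data cannot simply be replaced by Gaussian vectors.

We first tilt each class to the place where the two convex hulls meet. Only $O(n)$ points matter there, and a local limit theorem allows us to compare them with a Gaussian model. The tilting follows \cite{BR,DFM}, the Fourier argument follows Stone \cite{Stone}, and the comparison of free energies follows Montanari and Saeed \cite{MS}. The importance of having many support vectors was observed in \cite{MRSS}. We obtain this property by the small-ball method \cite{Mendelson}.

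Section \ref{sec:statement} defines the capacity, Section \ref{sec:result} states the theorems, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} lists what remains open. All proofs are in \ref{sec:proofs}.

\section*{Notation}
\begin{itemize}
\item $\ip\cdot\cdot$ and $\|\cdot\|$ are the Euclidean product and norm; $x_+=\max(x,0)$, coordinatewise for vectors; $x_J$ is the restriction of $x$ to the coordinates in $J$.
\item Limits are taken as $n\to\infty$. All distributions and sets may depend on $n$, but the constant $K$ below does not.
\item $c,C$ are positive constants independent of $n$; $A\asymp B$ means $cB\le A\le CB$.
\item $o_P$ and $O_P$ denote orders in probability; $g$ is a standard Gaussian variable or vector.
\end{itemize}

\section{Problem Statement}\label{sec:statement}

Correct responses are represented by independent vectors $x_1,x_2,\dots$ with law $\mu$. Errors are represented by a set $\Y=\{y_1,\dots,y_k\}$ independent of them.

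\begin{assume}\label{as:1}
Under $\mu$ the coordinates $X_1,\dots,X_n$ are independent, $|X_j|\le1$, $E X_j=0$, and $EX_j^2=\sigma_j^2\ge1/K$.
\end{assume}

The {\it capacity} $M^*(\Y)$ is the largest $M$ for which some affine function is non-negative on $\Y$ and negative on $x_1,\dots,x_M$. Equivalently, it is the largest $M$ with $\conv\Y\cap\conv\{x_1,\dots,x_M\}=\emptyset$.

Let $R_0^2=\sum_j\sigma_j^2$. For errors drawn from $\mu$ with $\ip{y_i}{y_j}\ge\beta R_0^2$, $i\ne j$, Theorem 3 of \cite{TGGP} bounds the probability of separation from below by
\begin{equation}\label{eq:old}
1-k\exp\Big(-\frac{2R_0^4\varepsilon^2}{n}\Big)-M\exp\Big(-\frac{R_0^4(1-\varepsilon+\beta(k-1))^2}{2k^2n}\Big),
\end{equation}
provided that $0<\varepsilon<1$ and $1-\varepsilon+\beta(k-1)>0$. Our lower bound on the variances is the condition under which \cite[Remark 1]{TGGP} obtains estimates exponential in $n$.

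If the errors are independent and $k\to\infty$, some pair has a negative inner product with probability tending to one. Then $\beta<0$, and (\ref{eq:old}) says nothing beyond $M=\exp(n/(2k^2))$. If $\beta>0$, the bound permits very large $k$, but it has no converse. We ask for the value of $M^*$ in both situations.

\section{Main Results}\label{sec:result}

\subsection{Mathematical Preliminaries}

Put $\Lambda_j(t)=\log Ee^{tX_j}$, $I_j(x)=\sup_t(tx-\Lambda_j(t))$, and $I(z)=\sum_jI_j(z_j)$. For $z\neq0$ in the interior of the convex hull of the support of $\mu$, let
\begin{equation}\label{eq:q}
w=\nabla I(z),\quad \tau_j^2=\Lambda_j''(w_j),\quad s^2=\sum_jw_j^2\tau_j^2,\quad q=q(z)=\frac{e^{-I(z)}}{s\sqrt{2\pi}}.
\end{equation}
The number $q$ is the Bahadur--Rao approximation \cite{BR} to the measure of the half-space $\ip w{x-z}\ge0$.

Each theorem has two alternative hypotheses. Hypothesis (A) allows arbitrary marginals, including discrete ones. Hypothesis (B) uses the following condition.

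\begin{assume}\label{as:2}
Each $X_j$ is supported on an interval $[l_j,r_j]$ and has a density there with values in $[1/K,K]$.
\end{assume}

Assumption \ref{as:1} is in force throughout.

\subsection{Capacity theorems}

We begin with an auxiliary statement in which the errors are not random.

\begin{thm}[$k$-Element separation. Prescribed errors]\label{thm:fixed}
Let $\Y$ be a deterministic set of $k=o(n)$ points, let $z$ minimize $I$ on $\conv\Y$, and let $\|z\|\to\infty$. Suppose that either {\rm(A)} $\|z\|_\infty\to0$, or {\rm(B)} Assumption \ref{as:2} holds and $I(z)=O(n)$. Then
\begin{equation}\label{eq:fixed}
M^*(\Y)=(1+o_P(1))\,\frac{n}{e\,q(z)}.
\end{equation}
\end{thm}

The first main result concerns errors drawn from $\mu$, as in \cite{TGGP}.

\begin{thm}[$k$-Element separation. Independent errors]\label{thm:iid}
Let $y_1,\dots,y_k$ be independent with law $\mu$ and centroid $\bar y$, where $k=o(n)$. Suppose that either {\rm(A)} $k/\log n\to\infty$, or {\rm(B)} Assumption \ref{as:2} holds. Then:
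\begin{itemize}
\item[1)] (\ref{eq:fixed}) holds, and $M^*=n^{3/2}k^{-1/2}\exp(I(\bar y)+O_P(1))$;
\item[2)] if $k\to\infty$, then $M^*=(1+o_P(1))\sqrt{2\pi/k}\,(n/e)^{3/2}e^{I(\bar y)}$;
\item[3)] if $k/\sqrt n\to\infty$, then
\begin{equation}\label{eq:universal}
M^*=(1+o_P(1))\sqrt{\frac{2\pi}{k}}\Big(\frac ne\Big)^{3/2}\exp\Big(\frac n{2k}\Big);
\end{equation}
\item[4)] if $k\to\infty$ and $k=O(\sqrt n)$, then $k\sqrt{2/n}\,\log M^*$, after a deterministic centering, converges in law to $N(0,1)$.
\end{itemize}
\end{thm}

Part 4) shows that the range in part 3) is optimal: below it, $M^*$ has no deterministic equivalent.

\begin{cor}\label{cor:k}
Let $M/n\to\infty$ and $\log M=o(n/\log n)$; under Assumption \ref{as:2}, $\log M=o(n)$ suffices. Suppose that $2k\log(M/n)/n\to t\in(0,\infty)$. The probability that $k$ independent errors can be separated from $M$ correct responses tends to $1$ if $t<1$ and to $0$ if $t>1$.
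\end{cor}

For Gaussian points, the threshold in Corollary \ref{cor:k} goes back to \cite{DT,BV}.

We now turn to correlated errors. Write $\mu_1=\mu$, and let the errors be drawn independently from another product measure $\mu_2$ on $[-1,1]^n$, with mean $m$ and variances at least $1/K$. Then $E\ip{y_i}{y_j}=\|m\|^2$ for $i\neq j$, so $\|m\|^2/R_0^2$ plays the role of $\beta$.

Choose $\theta_1,\theta_2\ge1/K$ with $\theta_1+\theta_2=1$. Let $z$ minimize $\theta_1I^{(1)}+\theta_2I^{(2)}$, where $I^{(a)}$ is the function $I$ of $\mu_a$. Define $w_a,\tau_{aj},s_a,q_a$ by (\ref{eq:q}) for $\mu_a$ at $z$, and put
\[
\gamma_a=\frac1n\sum_{j=1}^n\frac{\tau_{aj}^2/\theta_a}{\tau_{1j}^2/\theta_1+\tau_{2j}^2/\theta_2},\qquad
M_\theta=\frac{\gamma_1n}{e\,q_1},\qquad k_\theta=\frac{\gamma_2n}{e\,q_2}.
\]
Note that $\gamma_1+\gamma_2=1$.

\begin{thm}[$k$-Element separation. Correlated errors]\label{thm:two}
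Let $\|m\|\to\infty$. Suppose that either {\rm(A)} $\|m\|_\infty\to0$, or {\rm(B)} $\mu_1$ and $\mu_2$ satisfy Assumption \ref{as:2} with the same intervals. Let $M/M_\theta\to t_1$ and $k/k_\theta\to t_2$, where $t_1,t_2\in(0,\infty)$. Then
\[
P(M^*(\Y)\ge M)\to
\begin{cases}1,& t_1^{\theta_1}t_2^{\theta_2}<1,\\ 0,& t_1^{\theta_1}t_2^{\theta_2}>1.\end{cases}
\]
In particular, $M^*=(1+o_P(1))M_\theta$ for $k=\lceil k_\theta\rceil$.
\end{thm}

\begin{rem}\normalfont
As $\theta$ varies, $(k_\theta,M_\theta)$ traces the critical curve. Both $\log(k_\theta/n)$ and $\log(M_\theta/n)$ have order $\|m\|^2$, which is linear in the mean correlation. For large $k$ the exponent in (\ref{eq:old}) is quadratic in $\beta$.
\end{rem}

\subsection{Consequences for correctors}

In the setting of Theorem \ref{thm:iid}, the element $\ip w{x-z}\ge0$ fires on all of $\Y$. It is built from $\Y$ and $\mu$ alone, and its false alarm probability is $(1+o_P(1))q$ by Lemma \ref{lem:local} below. It therefore withstands about $1/q$ correct responses. Full training on those responses gains the factor $n/e$.

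Under Assumption \ref{as:2} the points are almost surely in general position, so a second hyperplane can remove up to $n+1-k$ false alarms. This is the cascaded pair of \cite{TGGP}. With the above first element, the pair succeeds with probability tending to one for $M\le(1-\varepsilon)n/q$. Asymptotically, it thus handles at least $e$ times as many responses as the best single hyperplane.

\section{Examples}\label{sec:examples}

{\it Independent errors.} Take $k=\lceil n^{2/3}\rceil$. Bound (\ref{eq:old}) is negative already for $M=2$, whereas (\ref{eq:universal}) gives
\[
M^*=(1+o_P(1))\sqrt{2\pi}\,e^{-3/2}\,n^{7/6}\exp(n^{1/3}/2).
\]
The value is the same for the uniform distribution in the cube and for random signs.

{\it Mirror clusters.} In Theorem \ref{thm:two}, let $\mu_2$ be the image of $\mu$ under $x\mapsto m-x$, and take $\theta_a=1/2$. Then $z=m/2$, $\gamma_a=1/2$ and $q_1=q_2=q$. For $k\asymp M$ the transition occurs at $\sqrt{kM}=n/(2eq)$. By Theorem \ref{thm:fixed}, either hull needs $n/(eq)$ points to reach $z$. Two samples of equal size thus become inseparable at half the size at which either of them covers the midpoint.

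\section{Conclusion}\label{sec:conclusion}

We have found the capacity of one linear element up to a factor $1+o(1)$, both for independent errors and for exponentially large correlated clusters. Unlike (\ref{eq:old}), the results are asymptotic, and we prove no rate of convergence.

Theorem \ref{thm:iid} does not cover arbitrary marginals when $k=O(\log n)$. Some restriction is needed there: for random signs and $k=1$, the capacity is the geometric waiting time for a repetition of $y_1$. The ends $\theta_a\to0$ of the critical curve in Theorem \ref{thm:two} also remain open.

\appendix
\section{Proofs}\label{sec:proofs}

``With high probability'' means with probability tending to one. To prove a limit it suffices to prove it along a subsequence of every subsequence, so we pass to subsequences freely. We use the following published facts.

\begin{itemize}
\item[F1)] {\it Gordon's inequality} \cite{Gordon,TOH}. Let $x,y$ range over compact sets, let $\psi(x,y)$ be continuous, and let $A,B$ be square matrices. If $G,g,h$ have independent $N(0,1)$ entries, then
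\begin{multline*}
P\big(\min_x\max_y[\ip{By}{GAx}+\psi]<t\big)\\
\le2P\big(\min_x\max_y[\|Ax\|\ip g{By}-\|By\|\ip h{Ax}+\psi]\le t\big).
\end{multline*}
The published form has identity matrices. The form above follows by a change of variables and continuity.
\item[F2)] {\it Chevet's inequality} \cite[Theorem 8.7.1]{Versh}. Let $A$ have independent centered entries bounded by a constant, and let $W(T)=E\sup_{x\in T}\ip gx$. Then
\[
E\sup_{x\in T,\,y\in S}\ip{Ax}y\le C\big(W(T)\sup_S\|y\|+W(S)\sup_T\|x\|\big).
\]
\item[F3)] \cite[Theorem 4.6.1]{Versh} If such a matrix has size $n\times k$ with $k=o(n)$, and its entries have variance one, then all its singular values are $(1+o_P(1))\sqrt n$.
\item[F4)] \cite{BEHW} In a class of sets of VC-dimension at most $d$, every set of measure at least $\varepsilon$ contains one of $N\ge\max(d,8/\varepsilon)$ independent points, except with probability at most $2(2eN/d)^d2^{-\varepsilon N/2}$.
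\item[F5)] {\it Esseen's inequality} \cite{Petrov}: $P(t\le Y\le t+1)\le C\int_{-1}^1|Ee^{ixY}|\,dx$.
\item[F6)] \cite{Vaaler} The indicator of a bounded interval lies between continuous integrable functions $f_-\le f_+$ with compactly supported Fourier transforms and arbitrarily small $\int(f_+-f_-)$.
\end{itemize}

\subsection*{One-dimensional estimates}

Fix a coordinate and omit its index. Tilt its law by $e^{tX-\Lambda(t)}$. Let $x$ and $\tau^2$ be the new mean and variance, and let $\varphi$ be the characteristic function of $Z=(X-x)/\tau$ under the tilted law. Recall that $I'(x)=t$ and $I''(x)=\tau^{-2}\ge1$.

\begin{lem}\label{lem:one}
There is $c_0>0$ such that for $|x|\le c_0$ we have $\tau\asymp1$ and
\begin{gather*}
Ee^{c|Z|}\le2,\quad |d\tau/dx|\le C,\quad |t\tau|\asymp|x|,\quad t\tau=x/\sigma+O(x^2),\\
|\varphi(y)|\le e^{-y^2/4}\ \text{ for }|y|\le c_0.
\end{gather*}
Under Assumption \ref{as:2} the displayed relations hold for all $x\in(l,r)$. In that case also
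\[
\tau\asymp(1+|t|)^{-1}\asymp\min(x-l,r-x),\qquad I(x)\asymp\log(1+t^2),
\]
and for each $T$ there is $c_T>0$ with $|\varphi(y)|\le e^{-c_Ty^2}$ for $|y|\le T$.
\end{lem}

{\it Proof.} For $|t|\le1$ the tilting factor lies in $[e^{-2},e^2]$. Hence $\tau\asymp1$, $|x|\asymp|t|$, and $Z$ is bounded. Taylor's formula gives the expansion of $t\tau$ and the bound on $\varphi$ near zero. Also $d\tau/dx=EZ^3/2$.

Under Assumption \ref{as:2} we have $r,-l\ge c$. For $t\ge0$, the tilted density of $r-X$ is $\asymp(1+t)e^{-ty}$ on $[0,r-l]$; the case $t<0$ is symmetric. This gives the orders of $\tau$ and $r-x$, the exponential moment, and the order of $I(x)=\int_0^ty\Lambda''(y)\,dy$. For $|t|\ge1$ it gives $|t\tau|\asymp1\asymp|x|$. Finally, $Z$ has density at least $c$ on an interval of length $c$, so $|\varphi(y)|\le1-c^2+c^2|\sin(cy/2)/(cy/2)|$. $\square$

The lemma applies to $\mu_2$ after subtracting its mean.

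\subsection*{A common setting for Theorems \ref{thm:fixed} and \ref{thm:two}}

In Theorem \ref{thm:two} there are two random classes, $a=1,2$, of sizes $M_1=M$ and $M_2=k$. In Theorem \ref{thm:fixed} there is one, and we put $\theta_1=\gamma_1=1$.

For a given class, with its index omitted, define
\[
Z_j=\frac{x_j-z_j}{\tau_j},\qquad u_j=\frac{w_j\tau_j}{s},\qquad \xi=\ip w{x-z}=s\ip uZ .
\]
The vector $u$ has unit length. Let $Q$ be the projection onto $u^\perp$. Let $\nu$ be the tilted product measure with mean $z$, so that
\begin{equation}\label{eq:tilt}
d\mu=q\,s\sqrt{2\pi}\,e^{-\xi}\,d\nu,
\end{equation}
and write $\varphi(v)=E_\nu e^{i\ip vZ}$.

In Theorem \ref{thm:fixed}, Lemma \ref{lem:one} gives $|su_j|\asymp|z_j|$. In Theorem \ref{thm:two}, $z_j$ lies between $0$ and $m_j$, both tilted variances are $\asymp1$ on that segment, and $\theta_1w_1+\theta_2w_2=0$. Hence $|su_j|\asymp|m_j|$. In both theorems, therefore,
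\[
s\to\infty,\qquad s\|u\|_\infty\le C,\qquad s\|u\|_\infty\to0\ \text{ in case (A)}.
\]
Moreover, $\tau_{aj}\ge c$ for all classes and at least $n/2$ indices $j$. In case (B) of Theorem \ref{thm:fixed} this follows from $I(z)=O(n)$. Put $\varrho=\max_a\|u_a\|_\infty^{1/4}$, so that $n^{-1/8}\le\varrho\to0$.

Let $d_j^2=\sum_a\tau_{aj}^2/\theta_a$. Let $S_a$ be the diagonal matrix with entries $(-1)^{a-1}\tau_{aj}/(\theta_ad_j)$, and put $v^*_j=\theta_1w_{1j}d_j$. Then
\begin{equation}\label{eq:S}
\sum_a\theta_aS_a^2=\mathrm{Id},\quad \theta_a\operatorname{tr}S_a^2=\gamma_an,\quad \|S_a^{\pm1}\|\le C,\quad S_av^*=s_au_a .
\end{equation}
From now on $(\xi_i,Z_i)$ are the values at the $i$-th sample point, and in sums over $i$ the letter $a$ denotes the class of that point. The vector $\theta_aS_aZ$ has entries $(-1)^{a-1}(x_j-z_j)/d_j$. So in both theorems separability implies that
\begin{equation}\label{eq:primal}
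\sum_a\theta_a\max_{i\text{ in class }a}\ip{S_ap}{Z_i}<0\quad\text{for some }p\in\Real^n .
\end{equation}
Let $\mathcal E$ be the span of $\{Z(y):y\in\Y\}$ in Theorem \ref{thm:fixed}, and let $\mathcal E=\{0\}$ in Theorem \ref{thm:two}. If the hulls meet, there are $\lambda_i\ge0$, with sum $\theta_a$ over class $a$, such that
\begin{equation}\label{eq:dual}
\sum_i\lambda_iS_aZ_i\in\mathcal E,\qquad\sum_i\lambda_i\xi_i\ge0 .
\end{equation}
In Theorem \ref{thm:fixed} the inequality holds because $z$ minimizes $I$ on $\conv\Y$. In Theorem \ref{thm:two} it follows on pairing the first relation with $v^*$.

We may assume that $\theta_a$ and $\gamma_a$ converge; their limits are positive. Both theorems are then restatements of the following proposition.

\begin{prop}\label{prop}
Let $M_aq_a/n\to\alpha_a\in(0,\infty)$, and put
\[
\Gamma=\lim\sum_a\theta_a\log(e\alpha_a/\gamma_a).
\]
The probability of separability tends to $0$ if $\Gamma>0$ and to $1$ if $\Gamma<0$.
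\end{prop}

We need three lemmas. Call a pair $(v^0,v)$ {\it admissible} if the two vectors have disjoint supports and bounded norms, $v^0$ has $O(\varrho^{-2})$ non-zero entries, and $\|v\|_\infty=O(\varrho)$. The implied constants are arbitrary but fixed. For fixed $L\ge0$, let $\mu^L=\mu(\,\cdot\mid\xi\ge-L)$, and let $\zeta+L$ be a standard exponential variable.

\begin{lem}\label{lem:local}
The following hold for each class and large $n$.

1) There is a partition of the coordinates into $J_1,J_2$ such that, for $J\subset J_1$ or $J\subset J_2$, all real $t$ and all $f\ge0$,
\begin{equation}\label{eq:dom}
E_\mu\big[1_{\{t\le\xi<t+1\}}f(Z_J)\big]\le Cqe^{-t}E_\nu f(Z_J).
\end{equation}

2) $\mu(\xi\ge-L)=(1+o(1))qe^L$. For fixed $t$, uniformly over admissible pairs,
\[
E_{\mu^L}e^{it\xi+i\ip{v^0+v}Z}=Ee^{it\zeta}\,\varphi(v^0)\,e^{-\|Qv\|^2/2}+o(1).
\]

3) $E_{\mu^L}\xi^4\le C_L$, and $E_{\mu^L}\ip vZ^4\le C\|v\|^4$ for all $v$.
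\end{lem}

{\it Proof.} 1) Since $\|u\|_\infty\to0$, we can arrange $\|u_{J_1}\|^2,\|u_{J_2}\|^2\ge1/3$. By Lemma \ref{lem:one}, the characteristic function of $\xi$ under $\nu$, given $Z_J$, has modulus at most $e^{-cs^2x^2}$ for $|x|\le1$. By F5), the conditional probability of a unit interval is at most $C/s$. Now apply (\ref{eq:tilt}).

2) Let $f$ be continuous and integrable, with Fourier transform $\hat f$ supported in $[-T,T]$. Fourier inversion gives
\begin{equation}\label{eq:fourier}
s\sqrt{2\pi}\,E_\nu\big[f(\xi)e^{i\ip{v^0+v}Z}\big]=\frac1{\sqrt{2\pi}}\int\hat f(x/s)\,\varphi(xu+v^0+v)\,dx .
\end{equation}
Let $B$ be the support of $v^0$. Then $\sum_{j\in B}|u_j|=O(\varrho^2)\to0$. Outside $B$, the entries of $xu+v$ are uniformly small for fixed $x$. Taylor's formula therefore gives
\[
\varphi(xu+v^0+v)=\varphi(v^0)e^{-\|xu+v\|^2/2}+o(1).
\]
For $|x|\le Ts$ the same entries are $o(1)$ in case (A) and bounded in case (B). By Lemma \ref{lem:one}, the integrand in (\ref{eq:fourier}) is dominated by $Ce^{-cx^2}$, with constants depending on $f$. So (\ref{eq:fourier}) equals $\varphi(v^0)e^{-\|Qv\|^2/2}\int f+o(1)$.

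By F6) this extends to indicators of bounded intervals, the error being controlled by the case $v^0=v=0$. It then extends to $f(x)=e^{(it-1)x}1_{\{x\ge-L\}}$, by approximation with step functions and the bound $C/s$ for unit intervals. Together with (\ref{eq:tilt}), this proves 2).

3) Split $v$ along $J_1,J_2$ and sum (\ref{eq:dom}) over $t=-L,-L+1,\dots$. $\square$

Take $N_a=\lfloor\alpha_ae^Ln\rfloor$ independent points from each $\mu_a^L$. Take as many independent pairs $(\zeta_i,G_i)$, where $\zeta_i$ is a copy of $\zeta$ and $G_i$ is an independent standard Gaussian vector. For bounded numbers $b_a$ define
\[
F(v)=\sum_i\big(\xi_i-b_a+\ip{S_av}{Z_i}\big)_+^2,\qquad
F^G(v)=\sum_i\big(\zeta_i-b_a+\ip{Q_aS_av}{G_i}\big)_+^2 .
\]

\begin{lem}\label{lem:swap}
Let $V$ be a deterministic set of $e^{O(n)}$ vectors such that all pairs $(v^0,v)$, $v\in V$, are admissible. Put $Y=\min_{v\in V}F(v^0+v)$. Uniformly in $v^0$, $V$ and $b$:
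\begin{itemize}
\item[1)] $EY\ge E\min_{\conv V}F^G-o(n)$;
\item[2)] if $v^0=0$, then $EY=E\min_VF^G+o(n)$;
\item[3)] $P(Y\le EY-tn)\le e^{-ct^2n}$ for $t>0$.
\end{itemize}
\end{lem}

{\it Proof.} Let $U_i=\ip{S_av^0}{Z_i'}$, where the $Z_i'$ are drawn independently under $\nu_a$. Let $Y'$ be $\min_VF^G$ with $\zeta_i$ replaced by $\zeta_i+U_i$. We claim that $EY=EY'+o(n)$.

Fix $\beta>0$ and replace $\min_v(\cdot)$ by $-\beta^{-1}\log\sum_ve^{-\beta(\cdot)}$. The error is $O(n/\beta)$. Now exchange the summands of $Y$ for those of $Y'$ one at a time. Let $\psi_v$ and $\psi_v'$ be the two versions of the current summand. Given all the others, the expected change is $\beta^{-1}(E\log H-E\log H')$, where
\[
H=\sum_vp_ve^{-\beta\psi_v},\qquad H'=\sum_vp_ve^{-\beta\psi'_v},
\]
and the probability weights $p_v$ depend only on the other summands.

For fixed $\ell$ and any $v^1,\dots,v^\ell\in V$, consider the vectors
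\[
\big(\xi+\ip{S_a(v^0+v^h)}Z\big)_{h\le\ell}\quad\text{and}\quad\big(\zeta+U+\ip{Q_aS_av^h}G\big)_{h\le\ell}.
\]
By Lemma \ref{lem:local} they are tight and their characteristic functions differ by $o(1)$. So they have the same limit laws along subsequences. Expanding the $\ell$-th power gives $EH^\ell-E(H')^\ell\to0$, uniformly in the weights.

By the Weierstrass theorem, the same holds for the continuous function $\min(-\log H,D)$ of $H\in[0,1]$, for any fixed $D$. Jensen's inequality gives $0\le-\log H\le\beta\sum_vp_v\psi_v$. The right side has a bounded second moment, and likewise for $H'$, so the truncation costs $O(\beta^2/D)$. Each of the $O(n)$ exchanges thus costs $o(1)$. Letting $\beta\to\infty$ proves the claim, and with it 2).

The minimum over $\conv V$ is a convex function of the centered independent vector $(U_i)$. Jensen's inequality now gives 1).

For 3), let $Y^{(i)}$ be the minimum with the $i$-th summand omitted. The difference $Y-Y^{(i)}$ is non-negative, and it is at most that summand evaluated at a minimizer for $Y^{(i)}$. Given the other points, its second moment is therefore at most $C$.

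Let $\mathcal F_i$ be generated by the first $i$ points, and put $D_i=E[Y-Y^{(i)}\mid\mathcal F_i]\geq0$. The martingale differences of $Y$ are $\Delta_i=D_i-E[D_i\mid\mathcal F_{i-1}]$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $E[e^{-h\Delta_i}\mid\mathcal F_{i-1}]\le e^{Ch^2}$ for $h>0$. Chernoff's bound finishes the proof. $\square$

\begin{lem}\label{lem:gauss}
1) Let $\Gamma>0$. For each $R$ there are $L,\delta_0>0$ such that, for large $n$,
\[
E\min_{\|v\|\le R}F^G\ge\delta_0n\quad\text{whenever }|b_a|\le R\text{ and }\sum_a\theta_ab_a\le\Gamma/2 .
\]
2) Let $\Gamma<0$ and $V_0=\{v\perp\mathcal E:\|v\|\le2,\ \|v\|_\infty\le\varrho\}$. Along a subsequence there are constants $b_a$ with $\sum_a\theta_ab_a\to\Gamma$ such that $\min_{V_0}F^G=o_P(n)$ for every $L$.
\end{lem}

{\it Proof.} Let $V$ be the ball in 1) or the set $V_0$. Collect the $\zeta_i$ and $G_i$ of class $a$ into a vector $\zeta^a$ and a matrix $G^a$, and put
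\[
\Phi=\min_{v\in V}\sum_a\|(\zeta^a-b_a+G^aQ_aS_av)_+\|.
\]
Then $\min_VF^G\le\Phi^2\le2\min_VF^G$.

Write $\|x_+\|=\max\{\ip\lambda x:\lambda\ge0,\|\lambda\|\le1\}$ and apply F1) to each matrix in turn; a comparison of this kind for several matrices appears in \cite{ABGVH}. We obtain $P(\Phi<t)\le4P(\Phi'\le t)$, where
\[
\Phi'=\min_{v\in V}\sum_a\big(\|(\zeta^a-b_a+r_ag_a)_+\|-\sqrt n\,x_a\big)_+,
\]
$r_a=\|Q_aS_av\|$, and $x_a=\ip{h_a}{Q_aS_av}/\sqrt n$.

The problem defining $\Phi$ is convex-concave. We may thus exchange its minimum and maximum, apply F1) to $-\Phi$, and use $\max\min\le\min\max$. This gives $P(\Phi>t)\le4P(\Phi'\ge t)$.

The law of large numbers holds uniformly for bounded $r_a,b_a$, by Lipschitz continuity. Hence
\begin{equation}\label{eq:aux}
\frac{\Phi'}{\sqrt n}=\min_{v\in V}\sum_a\Big(\sqrt{\alpha_a\Psi_L(r_a,b_a)}-x_a\Big)_++o_P(1),
\end{equation}
where
\[
\Psi_L(r,b)=E\int_{-L}^\infty(t-b+rg)_+^2e^{-t}\,dt .
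\]
As $L\to\infty$, $\Psi_L(r,b)$ increases to $2e^{r^2/2-b}$, uniformly on compact sets.

Let $\Pi$ project onto the orthogonal complement of $\mathcal E$ and of the vectors $S_au_a$. Its kernel has dimension $o(n)$. Put $f_a=\Pi S_ah_a/\sqrt n$. By (\ref{eq:S}), uniformly on $V$,
\[
x_a=\ip{f_a}v+o_P(1),\qquad\|f_a\|^2=\gamma_a/\theta_a+o_P(1),\qquad\ip{f_1}{f_2}=o_P(1).
\]
The matrix $\sum_a\theta_aS_aQ_aS_a$ is positive semidefinite and acts as the identity on the range of $\Pi$. So $r^2:=\sum_a\theta_ar_a^2\ge\|\Pi v\|^2$, with equality if $v=\Pi v$.

1) Bessel's inequality gives $\sum_a\theta_ax_a^2/\gamma_a\le r^2+o_P(1)$. On the other hand, by Jensen's inequality and $e^{y-1}\ge y$,
\[
\sum_a\frac{\theta_a}{\gamma_a}\,2\alpha_ae^{r_a^2/2-b_a}\ge2e^{\Gamma/2}e^{r^2/2-1}-o(1)\ge r^2+\frac2e\big(e^{\Gamma/2}-1\big)-o(1).
\]
Take $L$ large. Then, with high probability, every $v\in V$ satisfies $\alpha_a\Psi_L(r_a,b_a)\ge x_a^2+c$ for some $a$. All these quantities are bounded, so (\ref{eq:aux}) stays away from zero. This proves 1).

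2) Take $v=\sum_a\theta_a\sqrt{2/\gamma_a}\,f_a$. Then $\|v\|^2=2+o_P(1)$ and $x_a=\sqrt{2\gamma_a}+o_P(1)$. The vector $v$ is centered Gaussian with covariance at most $(C/n)\mathrm{Id}$. Hence $v\in V_0$ with high probability, and $r_a^2-Er_a^2=o_P(1)$.

Along a subsequence, $r_a$ tends in probability to a constant $\rho_a$, and $\sum_a\theta_a\rho_a^2\to2$. Put $b_a=\lim\log(\alpha_a/\gamma_a)+\rho_a^2/2$. Then $\sum_a\theta_ab_a\to\Gamma$ and $\alpha_a\Psi_L(\rho_a,b_a)\le2\gamma_a+o(1)$. So (\ref{eq:aux}) is $o_P(1)$. $\square$

\subsection*{Proof of Proposition \ref{prop} for $\Gamma>0$}

Decrease the $\alpha_a$ slightly, keeping $\Gamma>0$ and the sample sizes unchanged. By Lemma \ref{lem:local}, for any fixed $L$, class $a$ has at least $N_a$ points with $\xi\ge-L$ with high probability. The first $N_a$ such points of an infinite sample are independent with law $\mu_a^L$.

{\it Step 1: every separating normal is close to $v^*$.} Fix a class and a unit vector $y\perp u$. Separating the entries of modulus above $\varrho$ from the rest gives an admissible pair. By Lemma \ref{lem:local}, every limit law of $(\xi,\ip yZ)$ under $\mu^L$ has independent components. The first is $\zeta$. The second has mean $0$, variance $1$ and fourth moment at most $C$.

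By the Paley--Zygmund inequality there is therefore $c_1>0$, independent of $L\ge1$, such that $\mu^L(\xi<0,\ip yZ>c_1)\ge c_1$ for all such $y$ and large $n$. Apply F4) with $d=n+1$ and a large fixed $L=L_0$. With high probability, for each class and every $y\in\Real^n$,
\[
\max_i\ip y{Z_i}\ge c_1\|Qy\|-L_0\ip yu_+/s .
\]
Suppose that (\ref{eq:primal}) holds, and write $p=\kappa v^*+v$ with $v\perp v^*$. By (\ref{eq:S}),
\[
\|Q_aS_ap\|\ge c\|v\|,\qquad \ip{S_ap}{u_a}/s_a\le\kappa+C\|v\|/s_a .
\]
For large $n$, each maximum in (\ref{eq:primal}) is thus at least $c\|v\|-L_0\kappa_+$. Hence $\kappa>0$, and we normalize $\kappa=1$. Then $\|v\|\le L_0/c$. The maxima are at least $-L_0$ and have a negative weighted sum, so they are bounded.

Round the maxima up to multiples $b_a$ of $\Gamma/2$. For a fixed $R$ we now have $\|v\|\le R-1$, $|b_a|\le R$, and $\sum_a\theta_ab_a\le\Gamma/2$. Take $L$ and $\delta_0$ from Lemma \ref{lem:gauss}. With these choices $F(v)=0$.

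{\it Step 2: rounding.} Fix $0<\delta<\min(1,\delta_0/2)$. Round the entries of $v$, independently and without bias, to adjacent multiples of $\delta/\sqrt n$. The resulting vector $v'$ has $\|v'\|\le R$. The mean of $F(v')$ over the rounding is at most $\delta^2n^{-1}\sum_i\|S_aZ_i\|^2$. By Markov's inequality this is at most $\delta n$, outside an event of probability $C_L\delta$. In that case some lattice vector $v'$ in the ball of radius $R$ has $F(v')\le\delta n$.

{\it Step 3: union bound.} The ball contains $e^{O(n)}$ lattice vectors. Let $v^0$ consist of the entries of $v'$ of modulus above $\varrho$. There are at most $R^2\varrho^{-2}\le R^2n^{1/4}$ of them, so $(v^0,b)$ takes $e^{o(n)}$ values.

For each value, apply Lemma \ref{lem:swap} to the set of possible remainders $v'-v^0$. With Lemma \ref{lem:gauss}, it shows that some remainder gives $F(v')\le\delta n$ with probability at most $e^{-cn}$. Separation thus has probability at most $C_L\delta+o(1)$. Let $\delta\to0$. $\square$

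\subsection*{Proof of Proposition \ref{prop} for $\Gamma<0$}

Adding points can only destroy separability. We may therefore replace class $a$ by a Poisson process with intensity $(\alpha_a'n/q_a)\mu_a$, where $\alpha_a'$ is slightly larger than the given limit. We then redefine $\alpha_a$ to be slightly larger than $\alpha_a'$, keeping $\Gamma<0$. Take $b_a$ from Lemma \ref{lem:gauss}.

{\it Step 1: approximate separation.} We claim that, summing over all points,
\begin{equation}\label{eq:approx}
\inf_{v\perp\mathcal E}\sum_i\big(\xi_i-b_a+\ip{S_av}{Z_i}\big)_+^2=o_P(n).
\end{equation}
Fix $L$ and $\eta>0$. With high probability class $a$ has at most $N_a$ points with $\xi\ge-L$. Add independent points from $\mu_a^L$ to make exactly $N_a$.

Let $V\subset V_0$ be an $\eta$-net of size $e^{O(n)}$ containing $0$. We have $\|G^a\|\le C_L\sqrt n$ with high probability, and $F^G(0)/n$ is uniformly integrable. So Lemma \ref{lem:gauss} gives $E\min_VF^G\le(C_L\eta^2+o(1))n$. By Lemma \ref{lem:swap} the same bound holds for $F$.

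A minimizer $v\in V$ of $F$ is independent of the points with $\xi<-L$. For these points use $x_+^2\le e^{2x}$ and, with $y=S_av$,
\[
e^{2\ip yZ}\le\tfrac12\big(e^{4\ip{y_{J_1}}{Z_{J_1}}}+e^{4\ip{y_{J_2}}{Z_{J_2}}}\big).
\]
Both terms have bounded $\nu$-expectation, since $\|y\|\le C$ and $\|y\|_\infty\to0$. By (\ref{eq:dom}), the expected contribution of these points is at most $Cne^{-L}$, with $C$ independent of $L$. Taking $L$ large and then $\eta$ small proves (\ref{eq:approx}).

{\it Step 2: the weights in (\ref{eq:dual}) are spread out.} We show that for each $\delta>0$ and large $n$, with probability at least $1-2\delta$, every solution of (\ref{eq:dual}) has $\|\lambda\|\le C_\delta/\sqrt n$.

Choose a set $J$ of at least $n/8$ indices with $\tau_{aj}\ge c$ that lies in one part of the partition of each class. Put $t_i=\lfloor\xi_i\rfloor$; for given $n$ it has finitely many possible values. By (\ref{eq:dom}), the triples $(a,t_i,(Z_i)_J)$ form a Poisson process whose intensity is at most $Cne^{-t}$ times the $\nu_a$-law of $Z_J$. Add independent triples, with weight $\lambda_i=0$, so that the intensity equals this bound.

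Condition on the labels $(a,t_i)$. The matrix $A$ with columns $(S_aZ_i)_J$ now has independent, centered, bounded entries of variance at least $c$. For $\kappa>0$ put
\[
\omega_i=1+|t_i|,\qquad T=\Big\{x:\|x\|=1,\ \sum_i\omega_i|x_i|\le\kappa\sqrt n\Big\}.
\]
Comparing second and fourth moments gives $E\|Ax\|_1\ge cn$ for unit $x$. Let $\Pi'$ project onto $\mathcal E_J=\{y_J:y\in\mathcal E\}$. If $Ax\in\mathcal E_J$ for some $x\in T$, then
\begin{equation}\label{eq:small}
cn\le\sup_{x\in T}\big(E\|Ax\|_1-\|Ax\|_1\big)+\sqrt n\,\sup_{x\in T}\|\Pi'Ax\|.
\end{equation}
By symmetrization and contraction, the first supremum has expectation at most $CE\sup_T\ip{Ax}\epsilon$, where $\epsilon$ is a vector of random signs. By F2), the right side of (\ref{eq:small}) therefore has expectation at most $C\sqrt n\,(W(T)+\sqrt{\dim\mathcal E})$.

For $B\ge2$, use $|g_i|\le B\omega_i+(|g_i|-B\omega_i)_+$ and $E(|g|-t)_+^2\le e^{-t^2/2}$, $t\ge0$. This gives
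\[
W(T)\le B\kappa\sqrt n+\Big(\sum_ie^{-B^2\omega_i^2/2}\Big)^{1/2}.
\]
The last sum has expectation at most $Cn\sum_te^{-t-B^2(1+|t|)^2/2}\le Cne^{-B^2/2}$. So (\ref{eq:small}) has probability at most $C(B\kappa+e^{-B^2/4})+o(1)$. This is below $\delta$ if $B$ is large and then $\kappa$ is small.

Outside this event, $\lambda/\|\lambda\|\notin T$ for every solution of (\ref{eq:dual}). Recall that $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\xi_i\ge0$. For any $D>0$ we get
\[
\kappa\sqrt n\,\|\lambda\|\le2+\sum_i\lambda_i|\xi_i|\le2+2\sum_i\lambda_i(\xi_i)_+\le2+2D+2\|\lambda\|\,\|(\xi-D)_+\|.
\]
By (\ref{eq:dom}), $E\|(\xi-D)_+\|^2\le Cne^{-D}$. For large $D$, the last norm is thus at most $\kappa\sqrt n/4$ with probability at least $1-\delta$. Then $\|\lambda\|\le(4+4D)/(\kappa\sqrt n)$.

{\it Step 3.} If the hulls meet, then (\ref{eq:dual}) gives, for every $v\perp\mathcal E$,
\[
-\sum_a\theta_ab_a\le\sum_i\lambda_i\big(\xi_i-b_a+\ip{S_av}{Z_i}\big)_+ .
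\]
The left side tends to $|\Gamma|>0$. On the event of Step 2, the Cauchy--Schwarz inequality and (\ref{eq:approx}) make the infimum of the right side $o_P(1)$. So the hulls meet with probability at most $2\delta+o(1)$. This completes the proof of the proposition, and of Theorems \ref{thm:fixed} and \ref{thm:two}. $\square$

\subsection*{Proof of Theorem \ref{thm:iid}}

Passing to subsequences, we may assume that $k=O(\log n)$ in case (B). Let $\bar w,\bar\tau$ be the quantities (\ref{eq:q}) at $\bar y$. In case (A), Hoeffding's inequality gives $\|\bar y\|_\infty=o_P(1)$. In case (B), Lemma \ref{lem:one} gives
\begin{equation}\label{eq:column}
\sum_i|y_{ij}-\bar y_j|\le2k\min(\bar y_j-l_j,r_j-\bar y_j)\le Ck\bar\tau_j .
\end{equation}
In both cases, moment computations and Chernoff's bound give
\begin{equation}\label{eq:moments}
\sum_j\frac{\bar y_j^2}{\sigma_j^2}=\frac nk+O_P\Big(\frac{\sqrt n}k\Big),\quad\sum_j\bar y_j^4=O_P\Big(\frac n{k^2}\Big),\quad P\big(kI_j(\bar y_j)>t\big)\le2e^{-t}.
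\end{equation}

{\it Step 1: the gradient of $I$ along $\conv\Y$.} Let $\eta_{ij}=\bar w_j(y_{ij}-\bar y_j)$ and $p_i=\sum_j\eta_{ij}$. In case (A) set $\eta_{ij}=0$ when $|\bar y_j|>c_0$; with high probability this changes nothing. By Lemma \ref{lem:one} and (\ref{eq:column}),
\[
|\eta_{ij}|\le C|\bar y_j|+Ck\,1_{\{|\bar y_j|>c_0\}},
\]
so $E\eta_{ij}^4\le C/k^2$. Also $\eta_{ij}-\bar y_jy_{ij}/\sigma_j^2$ has $L^2$-norm $O(1/k)$. Hence $kE\eta_{ij}^2\to1$ uniformly if $k\to\infty$.

The columns $(\eta_{ij})_{i\le k}$ are independent, and each is exchangeable with zero sum. They are therefore centered, with covariance at most $(C/k)\mathrm{Id}$. It follows that
\[
E\|p\|^2\le Cn,\qquad\operatorname{Var}\|p\|^2\le C(n+n^2/k),\qquad Ep_i^4\le Cn^2/k^2 .
\]
In particular, $\|p\|^2=(1+o_P(1))n$ if $k\to\infty$.

{\it Step 2: the position of $z$.} The points of $\conv\Y$ are $\bar y+\Delta$ with $\Delta=\sum_i\lambda_iy_i$, where $\sum_i\lambda_i=0$ and $\lambda_i\ge-1/k$. By F3), uniformly in $\lambda$,
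\begin{equation}\label{eq:gram}
\sum_j\Delta_j^2/\sigma_j^2=(1+o_P(1))\,n\|\lambda\|^2 .
\end{equation}
Since $I_j''\ge1$, we have $I(\bar y+\Delta)\ge I(\bar y)+\ip p\lambda+\|\Delta\|^2/2$. The minimizer $z$ thus has $\|\lambda\|=O_P(n^{-1/2})$. Consequently
\[
\|z-\bar y\|=O_P(1),\qquad\|z-\bar y\|_\infty=O_P(\sqrt{k/n}),\qquad I(z)=I(\bar y)+O_P(1).
\]
By (\ref{eq:moments}), $s\asymp\|z\|\asymp\sqrt{n/k}$ with high probability, and $I(z)=O_P(n)$. So the hypotheses of Theorem \ref{thm:fixed} hold in probability. That theorem applies to every deterministic sequence of sets satisfying them, and we may use it conditionally on $\Y$. This proves 1).

{\it Step 3: the constant.} Let $k\to\infty$. By Lemma \ref{lem:one} and (\ref{eq:moments}), the vectors $(w_j\tau_j)$ and $(\bar y_j/\sigma_j)$ are at distance $O_P(1+\sqrt n/k)$. Hence $s^2=(1+o_P(1))n/k$.

Fix $R$ and let $\|\lambda\|\le R/\sqrt n$. Then $\max_j|\Delta_j|/\bar\tau_j=o_P(1)$; in case (B) this uses (\ref{eq:column}). Since $|d\tau/dx|\le C$, Taylor's formula gives
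\[
I(\bar y+\Delta)=I(\bar y)+\ip p\lambda+\big(\tfrac12+o_P(1)\big)\sum_j\Delta_j^2/\bar\tau_j^2 .
\]
In case (A), $\bar\tau_j/\sigma_j\to1$ uniformly. In case (B) this holds for the indices with $|\bar y_j|\le k^{-1/3}$. There are $O_P(ne^{-k^{1/3}/2})$ other indices, and each contributes at most $CR^2k^2/n$ to this sum and to (\ref{eq:gram}). In both cases, uniformly,
\[
I(\bar y+\Delta)=I(\bar y)+\ip p\lambda+\tfrac n2\|\lambda\|^2+o_P(1).
\]
The quadratic part has minimum $-\|p\|^2/(2n)=-\frac12+o_P(1)$, attained at $\lambda=-p/n$.

To meet the constraints, replace by zero the entries of $p$ of modulus above $n/(2k)$, and then subtract the mean entry. Call the result $p'$. It has zero sum and $|p'_i|\le n/k$, so $\lambda=-p'/n$ is feasible. Moreover
\[
E\|p-p'\|^2\le(2k/n)^2\sum_iEp_i^4\le Ck=o(n).
\]
Hence $I(z)=I(\bar y)-\frac12+o_P(1)$. Substituting this and the value of $s$ in (\ref{eq:fixed}) proves 2).

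{\it Step 4: the value of $I(\bar y)$.} For $|x|\le c_0$ we have $I_j(x)=x^2/(2\sigma_j^2)+\kappa_jx^3+O(x^4)$ with $|\kappa_j|\le C$. Since $E\bar y_j^3=O(k^{-2})$ and $E\bar y_j^6=O(k^{-3})$, (\ref{eq:moments}) gives in case (A)
\[
I(\bar y)=\frac n{2k}+O_P\Big(\frac{\sqrt n}k+\frac n{k^2}\Big).
\]
This proves 3).

If $k\to\infty$, the independent variables $kI_j(\bar y_j)$ converge in law to $g^2/2$, uniformly in $j$. By (\ref{eq:moments}) they have uniformly exponential tails. Their means and variances therefore tend to $1/2$. Lyapunov's theorem and part 2) give 4). $\square$

\subsection*{Proof of Corollary \ref{cor:k}}

The hypotheses imply that $k\to\infty$, $k=o(n)$, and that Theorem \ref{thm:iid} applies. The last paragraph of its proof gives $I(\bar y)=(1+o_P(1))n/(2k)$. By part 2), $\log(M^*/n)=(1+o_P(1))n/(2k)$, while $\log(M/n)=(t+o(1))n/(2k)$. $\square$

\end{document}
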